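\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\pr}{\mathsf P}
\newcommand{\ex}{\mathsf E}
\newcommand{\eps}{\epsilon}
\newcommand{\cE}{\mathcal E}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Pathwise Fluid Limits and Large Deviations for the Optimal Policy in a Class of Stochastic Knapsack Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The revenue of the optimal policy in a stochastic knapsack problem obeys a strong law of large numbers. We strengthen this to a sample path large deviation principle for inventory and revenue. Requests are i.i.d., sizes are bounded integers, rewards have all exponential moments, and a period is empty with positive probability. For one resource, we allow any price distribution in which each atom carries a single size. We then also identify the fluid limit of the optimal policy along every deterministic sequence of inputs whose empirical measures converge suitably to an absolutely continuous limit. For several resources, the large deviation principle is proved when the reward given the size is atomless and unbounded. No concavity of the value function and no nondegeneracy of the initial capacity is assumed.

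\medskip
\noindent\textbf{Keywords:} stochastic knapsack problem, optimal policy, fluid limit, large deviations.

\medskip
\noindent\textbf{Mathematics Subject Classification:} 60F10, 90C39, 90C40.
\end{abstract}

\section{Introduction}

A seller who holds a fixed stock and must answer orders one at a time faces a stochastic knapsack problem, a standard model of admission control and revenue management; see, e.g., \cite{prk,lly}. The main theorem of Lu \cite{lu} is a strong law for the revenue collected by the optimal policy. The limit solves a first order equation whose smooth solutions satisfy the homogeneous Monge--Amp\`ere equation. That theorem concerns typical demand and the final time. In this paper we find the whole path of the optimal policy under atypical demand as well, and the exact exponential cost of each deviation.

Our method is to show that, on the fluid scale, the optimal policy is a continuous function of the empirical measure of its input. Large deviations then follow from Sanov's theorem. The difficulty is that the policy is known only through a dynamic program. With batch demand the value function need not be concave \cite{prk}, and at an atom of the price the decision turns on exponentially small terms.

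The model is as follows. Each period brings a request $(Q,R)$, with size $Q$, reward $R$ and unit price $P=R/Q$. It is accepted in full or rejected. We assume that:
\begin{itemize}
\item[(A1)] Requests are i.i.d.\ with law $F$, and $Q\in\{0,\dots,K\}$. The empty request $(0,0)$, whose price is set to $0$, has probability $\theta_0>0$. All other requests have $Q\ne0$ and $R>0$. Also $\ex e^{\lambda R}<\infty$ for all $\lambda$.
\item[(A2)] If $\pr[P=p]>0$, then $Q$ is almost surely constant on $\{P=p\}$.
\end{itemize}
Condition (A2) holds for unit demand with any prices, for continuous prices with any sizes, and for the finite model of \cite{lu} when different request types have different unit prices. Mixed laws, gaps and infinitely many atoms are allowed.

Let $V_t(d)$ be the optimal expected revenue with $t$ periods and $d$ units left. We call $d/t$ the \emph{ratio} of the state $(t,d)$. Put $\Delta^a_t(d)=V_t(d)-V_t(d-a)$. Then $V_0=0$ and
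\begin{equation}\label{dp}
V_t(d)=V_{t-1}(d)+\ex\big[(R-\Delta^Q_{t-1}(d))^+;\,Q\le d\big].
\end{equation}
The optimal policy accepts a request that fits if $R>\Delta^Q_{t-1}(d)$, and rejects it if $R<\Delta^Q_{t-1}(d)$. Ties may be broken by any rule. A \emph{trajectory} is the path of this policy on a given input, random or not.

Earlier asymptotic work falls into two groups. The first bounds the expected loss of simple policies against a fluid or hindsight benchmark. There are square root bounds \cite{gvr,lly}, constant bounds for finitely many types \cite{ag,vb}, and logarithmic to polynomial bounds for continuous laws \cite{lueker,jmz,bkk,zhang}. Such bounds do not determine large deviations, because a policy can be changed on an exponentially unlikely event at almost no cost in the mean. The second group studies the distribution of the optimal revenue. Besides \cite{lu}, it contains variance bounds \cite{ags} and central limit theorems for unit rewards and fixed capacity \cite{akx}. General large deviation theorems for Markov chains \cite{de} take the limiting transition law as given, whereas here that law has to be found.

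To describe it, fix a price $p>0$ and let
\[
Y_-=Q\,1\{P>p\},\quad Y_+=Q\,1\{P\ge p\},\quad \mu_\pm(p)=\ex Y_\pm,\quad
I_\pm(v)=\sup_\lambda\{\lambda v-\log\ex e^{\lambda Y_\pm}\}.
\]
If $p$ is not an atom, or if $\mu_-(p)=0$, set $\gamma(p)=\mu_-(p)$. Otherwise let $\gamma(p)$ be the unique solution of
\begin{equation}\label{gamma}
I_-(\gamma)=I_+(\gamma),\qquad \mu_-(p)<\gamma<\mu_+(p).
\end{equation}
This is the balance of exponents in Chernoff's test \cite{chernoff}. Under (A1) and (A2) we show that, on the fluid scale, the optimal policy accepts price $p$ when the ratio is above $\gamma(p)$ and rejects it when the ratio is below (Theorem~\ref{fluid}). The large deviation principle is Theorem~\ref{ldp}. The closest precedent for this rule is the Budget-Ratio heuristic of Arlotto and Gurvich \cite{ag} for unit demand and finitely many prices, which uses the midpoints $(\mu_-+\mu_+)/2$.

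With several resources we obtain the large deviation principle under (A1), when the reward given the size is atomless and unbounded (Theorem~\ref{multi}).

Section~\ref{sec:conv} proves the fluid limit, Section~\ref{sec:ld} derives the large deviations, and Section~\ref{sec:multi} treats several resources.

\section{Convergence Results}\label{sec:conv}

We assume (A1) and (A2) in this section and the next. A statement holds \emph{near $x$} if, for some $\eta>0$ and $t_0$, it holds at all states with $t\ge t_0$ and $|d/t-x|\le\eta$.

For $a\ne0$ let $\theta_a=\pr[Q=a]$ and $\phi_a(\pi)=\inf_{r\ge0}\{r\pi+\ex[(R-r)^+;Q=a]\}$. This function is continuous and concave. For $\pi\le\theta_a$ it is the expected reward from the best requests of size $a$ with total probability $\pi$. The fluid value is
\begin{equation}\label{u}
u(x)=\max\Big\{\sum_a\phi_a(\pi_a):\ 0\le\pi_a\le\theta_a,\ \sum_a a\pi_a\le x\Big\}.
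\end{equation}
A maximizer serves prices in decreasing order until capacity or demand runs out. By (A2) it is unique, and we write it as $\pi(x)$. A size $a$ is \emph{served} at $x$ if $\pi_a(x)>0$.

The first two lemmas use the Bellman martingale, as in \cite{ags}, and the familiar coupling in which one system copies another. Lemma~\ref{exchange} and its proof also hold for vector capacities, and without (A2).

\begin{lem}\label{exchange}
Let $x\ge0$, and let $X$ be the revenue of the optimal policy from $(t,d)$.

(a) For each $\eps>0$ there is $c>0$ with $\pr[|X/t-u(x)|>\eps]\le e^{-ct}$ near $x$.

(b) Suppose $\pi(x)$ is unique, $a\ne0$ and $r\ge0$. There is $c>0$ such that near $x$, for $d\ge a$,
\begin{align*}
\Delta^a_t(d)&\le r+e^{-ct}\quad\text{if }\ \pr[Q=a,R>r]<\pi_a(x),\\
\Delta^a_t(d)&\ge r-e^{-ct}\quad\text{if }\ \pr[Q=a,R\ge r]>\pi_a(x).
\end{align*}
\end{lem}

\begin{proof}
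The static policy that implements a slightly scaled down maximizer of (\ref{u}) shows that $V_t(d)\ge t(u(x)-\eps)$ near $x$. By (\ref{dp}), $X-V_t(d)$ is a sum of $t$ martingale differences $\xi_k-\ex[\xi_k\mid\text{past}]$ with $0\le\xi_k\le R_k$. By Bernstein's inequality, $X\ge t(u(x)-2\eps)$ outside an event of exponentially small probability.

Let $N_a$ count the accepted requests of size $a$. For every $r\ge0$, their revenue is at most $rN_a+\sum_k(R_k-r)^+1\{Q_k=a\}$. Finitely many values of $r$ approximate the infimum in $\phi_a$ uniformly on $[0,1]$. Hence, outside another exponentially unlikely event,
\[
X/t\le\sum_a\phi_a(N_a/t)+\eps,\qquad N_a/t\le\theta_a+\eps,\qquad \sum_a aN_a\le d .
\]
So $N/t$ is nearly feasible and nearly optimal in (\ref{u}). Since $\eps$ is arbitrary, compactness gives (a). If $\pi(x)$ is unique, it also puts $N/t$ in any given neighborhood of $\pi(x)$, outside an exponentially unlikely event.

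Under the first hypothesis of (b), the policy from $(t,d)$ therefore accepts some request with $Q=a$ and $R\le r$, outside such an event. A system with $d-a$ units copies this policy, declines the first such request, and stops if a request does not fit. When such a request exists, everything fits and the loss is at most $r$. Otherwise the loss is at most $\sum_kR_k$, and the Cauchy--Schwarz inequality gives the bound.

For the second bound, a system with $d$ units copies the policy from $(t,d-a)$ and takes one more request. This gives
\begin{equation}\label{copy}
\Delta^a_t(d)\ge r\,\pr[\text{the policy from $(t,d-a)$ rejects a request with }Q=a,\ R\ge r].
\end{equation}
Under the second hypothesis, this probability is exponentially close to one.
\end{proof}

\begin{lem}\label{slope}
Fix an integer $A\ge1$ and $p'\ge0$. As $t\to\infty$:

(a) if $\ex[Q;P>p']<x'$, then $\Delta^A_t(d)\le p'(A+K)+o(1)$ uniformly for $d\ge x't$;

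(b) if $\ex[Q;P\ge p']>x'$, then $\Delta^A_t(d)\ge p'(A-K)-o(1)$ uniformly for $A\le d\le x't$.
\end{lem}

\begin{proof}
For (a), the smaller system copies the larger, but declines prices at most $p'$ until the declined volume reaches $A$. A request can fail to fit only if the total demand at prices above $p'$ exceeds $d-A$, which is exponentially unlikely.

For (b), the larger system copies the smaller, and fills its extra $A$ units with rejected requests of price at least $p'$. It fills at least $A-K$ units whenever the total demand at these prices exceeds $d$.
\end{proof}

We next record how differences of $V$ propagate. For $d\ge A+K$, (\ref{dp}) gives $\Delta^A_t(d)=\ex T$, where
\begin{equation}\label{T}
T=\Delta^A_{t-1}(d-Q)+(\Delta^Q_{t-1}(d)-R)^+-(\Delta^Q_{t-1}(d-A)-R)^+ .
\end{equation}
Let $q,q'\in\{0,Q\}$ be the amounts consumed by the optimal decisions at $(t,d)$ and $(t,d-A)$. Using either decision at both states shows that
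\begin{equation}\label{between}
\Delta^A_{t-1}(d-q')\le T\le\Delta^A_{t-1}(d-q).
\end{equation}
Given a constant $\theta_*\in(0,\theta_0]$, call a size $a$ \emph{available with error $\omega$} on a set of states if $\pr[Q=a,\ R\ge\Delta^a_t(d)-\omega]\ge\theta_*$ at each of them. Size $0$ is always available. For a size served at $x$, there is $r$ with $\pr[Q=a,R>r]<\pi_a(x)$ and $\pr[Q=a,R\ge r]>0$. So for suitable $\theta_*$ and $c$, every served size is available near $x$ with error $e^{-ct}$.

Let $G=\pm(\Delta^A-\text{constant})$. Suppose that $G\ge-\omega$, and that $a$ is available with error $\omega$, at the states appearing in (\ref{T}) and (\ref{between}). Use (\ref{T}) on the event defining availability, and (\ref{between}) elsewhere. This gives $G_t(d)\ge\theta_*G_{t-1}(d-a)-2\omega$. We call this a \emph{move} of size $a$. After $n$ such moves,
\begin{equation}\label{moves}
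G_t(d)\ge\theta_*^n\,G_{t-n}(d-a_1-\dots-a_n)-2n\omega .
\end{equation}
The next lemma takes the place of concavity. It gathers acceptances made at different times into one inequality at a single time.

\begin{lem}\label{chain}
Suppose that a trajectory runs for $n$ periods and ends at $(t',d')$, with $d'\ge3K$. Mark $k$ of the requests it accepts, with total size $A$ and total reward $B$. Suppose that at all times of the run, and all capacities in $[d'-2K,d'+nK]$, every unmarked accepted size is available with error $\omega$, and $\Delta^a\ge r-\omega$ for every marked request $(a,r)$. Then
\[
\Delta^A_{t'}(d'+A)\le B+2kn\theta_*^{-n}\omega .
\]
\end{lem}

\begin{proof}
List the marked requests in order as $(a_i,r_i)$. If the $i$th is accepted at $(s,d)$, then $\Delta^{a_i}_{s-1}(d)\le r_i$. Apply (\ref{moves}) to $\Delta^{a_i}-r_i$ from $(s-1,d)$. In each later period, move by the accepted size if an unmarked request is accepted, and by $0$ otherwise. The moves end at $(t',d'+a_i+\dots+a_k)$, so
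\[
\Delta^{a_i}_{t'}(d'+a_i+\dots+a_k)\le r_i+2n\theta_*^{-n}\omega .
\]
The sum over $i$ telescopes.
\end{proof}

From now on an \emph{atom} is a nonempty request of positive probability. For a given atom, write $p$, $h$ and $\theta$ for its price, size and probability. Drop $p$ from $\mu_\pm$ and $\gamma$, and put $\delta=\Delta^h-ph$. Lemma~\ref{exchange}(b) gives
\begin{equation}\label{crude}
\delta\le e^{-ct}\ \text{ near each }x>\mu_-,\qquad \delta\ge-e^{-ct}\ \text{ near each }x<\mu_+,
\end{equation}
with $c>0$ depending on $x$.

\begin{lem}\label{edge}
Let $\eps>0$.

(a) For any atom, $\delta\le-e^{-\eps t}$ near each $x\ge\mu_+$.

(b) Let $x>0$, and let $\mathcal J$ be a finite nonempty set of atoms, each with $\mu_-\ge x$. There is $k$ such that $\Delta^A-B\ge e^{-\eps t}$ near $x$ whenever $A$ and $B$ are the total size and reward of $k$ members of $\mathcal J$, repetitions allowed.
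\end{lem}

\begin{proof}
Fix a neighborhood of $x$ and constants $c,\theta_*$ for which the relevant half of (\ref{crude}) holds and served sizes are available with error $e^{-ct}$. Let $n=\lceil\eta t\rceil$. Take $\eta<1/4$ so small that $n$ moves from near $x$ stay in this neighborhood and $\theta_*^\eta>e^{-\min(\eps,c/2)}$.

(a) For states $(t,d)$ near $x$, the ratio $d/(t-n)$ is at least some $x'>x$. Lemma~\ref{slope}(a) applies with some $p'<p$. Take $A=kh$ with $k$ large. Then $\delta_{t-n}(d-ih)\le-(p-p')/2$ for some $0\le i<k$. Apply (\ref{moves}) to $-\delta$, with $i$ moves of size $h$ and $n-i$ of size $0$.

(b) Here $\sum_aa\pi_a(x)=x$ and $\sum_a\pi_a(x)<1$, so some served size exceeds $x$. From near $x$, $n$ moves of this size end at a ratio at most some $x'<x$. Lemma~\ref{slope}(b) applies there with a $p'$ above all prices in $\mathcal J$. So $G=\Delta^A-B\ge1$ at the end of the moves, if $k$ is large. Since $G$ is a sum of $k$ translates of the functions $\delta$, we have $G\ge-ke^{-ct/2}$ along the way. Now apply (\ref{moves}).
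\end{proof}

Since $\Delta^h_t(d)=0$ for $d\ge Kt+h$, part (a) and compactness give
\begin{equation}\label{right}
\delta_t(d)<0\quad\text{for all }d\ge\mu_+t\text{ and all large }t .
\end{equation}

Rejection is more delicate, since a cheap request may be accepted to correct the residue of $d$ modulo the other sizes. We say that a kind of decision is \emph{rare at $x$} if there is $M$ with the following property. For every $\eps>0$ there are $\eta>0$ and a set $\cE$ of nonempty requests, with $F(\cE)\le\eps$, such that a trajectory started near $x$ makes at most $M$ such decisions before either $\eta t$ periods pass or a request in $\cE$ arrives. This must hold for every input, and $\cE$ must be a finite union of sets $\{a\}\times\text{interval}$. Note that $M$ does not depend on $\eps$, and that a finite union of rare kinds is rare. Decisions on empty requests are never counted.

\begin{lem}\label{rare}
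Fix an atom and $x>0$.

(a) If $x\ge\mu_-$, then for each $\eps>0$, all requests with $P>p$ outside a set of probability at most $\eps$ satisfy $R>\Delta^Q$ near $x$. Rejecting a price above $p$ is rare at $x$.

(b) If $x\le\mu_-$, accepting the atom is rare at $x$.

(c) If $x\le\mu_+$, accepting a price below $p$ is rare at $x$.
\end{lem}

\begin{proof}
(a) Suppose $\{Q=a,P>p\}$ is not null, and let $r_a$ be the essential infimum of $R$ on it. For each $r>r_a$, Lemma~\ref{exchange}(b) gives $\Delta^a\le r+o(1)$ near $x$. This covers all but an interval of arbitrarily small probability, and possibly an atom $(a,r_a)$ of price $p'>p$. That atom has $\mu_+(p')\le\mu_-(p)\le x$, so Lemma~\ref{edge}(a) covers it.

(b) Let $\mathcal J$ consist of the given atom and, for each unserved size, the request with the essentially largest reward if it is an atom. The fluid solution uses none of these, so each has $\mu_-\ge x$. Fix $c,\theta_*$ so that near $x$ served sizes are available with error $e^{-ct}$, and $\delta\ge-e^{-ct}$ for every member of $\mathcal J$. Take $k$ from Lemma~\ref{edge}(b), with $c/4$ in place of $\eps$.

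For an unserved size $a$, Lemma~\ref{exchange}(b) gives $\Delta^a\ge r-o(1)$ near $x$ for every $r$ below the essential supremum of its rewards. So, outside a set $\cE$ of arbitrarily small probability, each request accepted near $x$ has a served size or belongs to $\mathcal J$.

Suppose that $k$ members of $\mathcal J$ are accepted within $\eta t$ periods free of $\cE$. Mark them. Lemma~\ref{chain} gives $\Delta^A-B\le2kt\,\theta_*^{-\eta t}e^{-ct/2}$ at a state near $x$. For small $\eta$ and large $t$, this contradicts $\Delta^A-B\ge e^{-ct/4}$.

(c) Suppose $\{Q=a,P<p\}$ is not null, and let $r_a$ be the essential supremum of $R$ on it. For each $r<r_a$, Lemma~\ref{exchange}(b) gives $\Delta^a\ge r-o(1)$ near $x$. What remains is an interval of arbitrarily small probability, and possibly an atom of price $p'<p$. That atom has $\mu_-(p')\ge\mu_+(p)\ge x$, so (b) applies.
\end{proof}

\begin{lem}\label{super}
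Suppose a kind of decision is rare at every point of a compact set $\mathcal K\subset(0,\infty)$. Let $N$ count these decisions at states with ratio in $\mathcal K$, along the trajectory from $(t,d)$ with i.i.d.\ input. For all $\eps,C>0$,
\[
\sup_d\pr[N>\eps t]\le e^{-Ct}\quad\text{for large }t .
\]
This remains true if an atom is replaced by the empty request in the input. It also holds with $\mathcal K=[0,x_1]$ for acceptances that are rare on $(0,x_1]$, and with $\mathcal K=[x_1,\infty)$, $x_1>0$, for rejections that are rare there.
\end{lem}

\begin{proof}
Fix $\lambda>0$. For each $x\in\mathcal K$, choose $\cE_x$ with $F(\cE_x)e^{\lambda(M_x+1)}\le1$. Cover $\mathcal K$ by finitely many of the associated neighborhoods.

Whenever no window is open and the state $(s,d)$ has ratio in $\mathcal K$, open a window for an $x$ whose neighborhood contains that ratio. Close it after a request in $\cE_x$, or after $\lfloor\eta_xs\rfloor$ periods. Ignore a bounded number of final periods. Only $O(\log t)$ windows close in the second way. So $N\le\sum_k\xi_k+O(\log t)$, where $\xi_k=M_x+1$ if the $k$th request closes a window in the first way, and $\xi_k=0$ otherwise. The current $x$ is predictable, so $\ex[e^{\lambda\xi_k}\mid\text{past}]\le2$. Thus $\pr[N>\eps t]\le2^te^{-\lambda\eps t+O(\log t)}$, and $\lambda$ is arbitrary. Replacing an atom by the empty request does not increase the probability of $\cE_x$.

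Finally, at most $\eps t/2$ acceptances occur at ratios below $\eps/2$, and nothing is rejected at ratios above $K$.
\end{proof}

It remains to treat an atom at ratios between $\mu_-$ and $\mu_+$, where (\ref{crude}) shows that $\delta$ is exponentially small. Let $K_-$ be the essential supremum of $Y_-$.

\begin{lem}\label{cross}
For an atom with $\mu_->0$, equation (\ref{gamma}) has a unique solution. It satisfies $\gamma<K_-$, and $I^*:=I_\pm(\gamma)<-\log(1-\theta)$.
\end{lem}

\begin{proof}
On $[\mu_-,\min(K_-,\mu_+)]$, the function $I_--I_+$ is continuous, strictly increasing and negative at the left end. It is positive at the right end. This is clear if $\mu_+\le K_-$, and otherwise
\[
I_+(K_-)\le-\log(\pr[Y_-=K_-]+\theta_0)<-\log\pr[Y_-=K_-]=I_-(K_-).
\]
Beyond $K_-$ we have $I_-=\infty$. This gives existence, uniqueness and $\gamma<K_-$.

There are $\alpha,\beta>0$ with $e^{-I^*}=\ex e^{\alpha(Y_--\gamma)}=\ex e^{-\beta(Y_+-\gamma)}$. Off the atom, $Y_-=Y_+$. By Jensen's inequality, one of the two integrands has conditional mean at least $1$ there. Hence $e^{-I^*}>1-\theta$.
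\end{proof}

We first bound the part of $\delta$ that has the wrong sign.

\begin{lem}\label{upper}
Fix an atom.

(a) If $\mu_-<v<\mu_+$ and $\kappa<I_-(v)$, then $\delta_t(d)\le e^{-\kappa t}$ for $d\ge vt$ and large $t$.

(b) Suppose $0<\mu_-<\xi<\gamma$ and accepting the atom is rare on $(0,\xi)$. Then there are $v\in(\xi,\gamma)$ and $\kappa>I^*$ such that $\delta_t(d)\ge-e^{-\kappa t}$ for $h\le d\le vt$ and large $t$.
\end{lem}

\begin{proof}
(a) When the request is the atom, (\ref{T}) with $A=h$ gives $T-ph\le\delta_{t-1}(d)^+$. With (\ref{between}), this makes $\delta^+$ a submartingale along the trajectory whose input has the atom replaced by the empty request. Stop at the first state $(s,d_s)$ with $d_s\ge\mu_+s$, or $d_s\le\mu_-s+2K$, or $s=t_0$, a large constant. In the first case $\delta^+=0$ by (\ref{right}). In the other cases $\delta^+\le t\,\ex R$, and at least $vt-\mu_-s-O(1)$ units have been used.

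Choose $\alpha\ge0$ and $\eps>0$ with $\alpha(v-\eps)-\Lambda>\kappa$, where $\Lambda=\log\ex e^{\alpha Y_-}\ge\alpha\mu_-$. By Lemmas~\ref{rare}(c) and \ref{super}, prices below $p$ use at most $\eps t/2$ units, outside a superexponentially unlikely event. So in the other cases the first $t-s$ values of $Y_-$ sum to at least $(v-\eps)t-\mu_-s$. For each $s$, this has probability at most
\[
e^{(t-s)\Lambda-\alpha(v-\eps)t+\alpha\mu_-s}\le e^{-t(\alpha(v-\eps)-\Lambda)} .
\]
Summing over $s$ proves (a).

(b) By Lemma~\ref{cross}, we can choose $\kappa_1$ with $I^*<\kappa_1<\min\{I_+(\xi),-\log(1-\theta)\}$. Choose $b>0$ and then $\lambda\ge bK$ so that
\[
\rho=e^{\kappa_1}\ex e^{-b(Y_+-\xi)}<1,\qquad \rho'=e^{\kappa_1}(1-\theta+\theta e^{-\lambda})<1 .
\]
Fix $\xi'\in(\mu_-,\xi)$ and follow the trajectory from $(t,d-h)$. Count a fault when it accepts the atom at a ratio at most $\xi'$, or rejects a price above $p$ at a ratio at least $\mu_-$. Let $W_s=0$ if the atom has been rejected so far, and $W_s=e^{-\lambda\cdot\#\text{faults}}$ otherwise. With $D=e^{\kappa_1}/(1-\rho)$, consider
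\[
W_se^{-\kappa_1s}+D\,W_se^{-\kappa_1s+b(d_s-\xi's)} .
\]
In one period, the first term is multiplied in conditional mean by at most $e^{\kappa_1}$, and by at most $\rho'$ if $d_s\le\xi's$. The second is multiplied by at most $e^{\kappa_1+b\xi}$, and by at most $\rho$ if $d_s\ge\mu_-s$.

If $d_s>\xi's$, the second term is at least $D$ times the first, so its decrease covers the increase of the first. If $d_s<\mu_-s$, the second term is at most $De^{-b(\xi'-\mu_-)s}$ times the first, so for large $s$ the decrease of the first covers the increase of the second. In between, both decrease. The sum is therefore a supermartingale until $s$ reaches a constant $t_0$.

By Lemmas~\ref{rare}(a) and \ref{super}, for each $\eps>0$ it is superexponentially unlikely that there are more than $\eps t$ faults. Hence, for $v>\xi$ and $d\le vt$,
\[
\pr[\text{the atom is never rejected}]\le e^{-(\kappa_1-b(v-\xi'))t+o(t)} .
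\]
By (\ref{copy}), $-\delta_t(d)$ is at most $ph$ times this probability. Take $\xi'$ and $v$ close to $\xi$.
\end{proof}

The next lemma shows that the part of the right sign dominates.

\begin{lem}\label{barrier}
Fix an atom.

(a) Suppose $0<\mu_-<v<\gamma$, $\kappa>I_-(v)$, and $\delta_t(d)\ge-e^{-\kappa t}$ for $h\le d\le vt$ and large $t$. Then accepting the atom is rare at each $x\in(\mu_-,v)$.

(b) Suppose $\gamma<v<\mu_+$, $\kappa>I_+(v)$, and $\delta_t(d)\le e^{-\kappa t}$ for $d\ge vt$ and large $t$. Then $\delta<0$ near each $x\in(v,\mu_+)$.
\end{lem}

\begin{proof}
We treat both cases together, with the following notation.
\[
\begin{array}{c|cccccc}
 & G & y & Z & \iota & a & \zeta\\ \hline
\text{(a)} & \Delta^{kh}-pkh & vt-d & Y_--v & I_-(v) & K_- & K_--v\\
\text{(b)} & -\delta & d-vt & v-Y_+ & I_+(v) & 0 & v
\end{array}
\]
A move of size $a$ increases $y$ by $\zeta>0$. In case (a), Lemma~\ref{rare}(a) and compactness give $\theta_*$ such that every size in the support of $Y_-$ is available with error $0$ at all ratios in $[\mu_-,\mu_+]$, for large $t$. In case (b) take $\theta_*=\theta_0$. Choose $\eps>0$ so small that
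\[
\kappa':=\iota+3\eps+(\eps/\zeta)\log(1/\theta_*)<\kappa(1-\eps/\zeta).
\]
In case (a), take $k$ from Lemma~\ref{edge}(b) at the point $\mu_-$, with $\mathcal J$ consisting of our atom. In case (b) put $k=1$. By Lemma~\ref{edge}, $G\ge e^{-\eps t}$ near some $x_0$, with $x_0\in(\mu_-,x)$ in case (a) and $x_0\in(x,\mu_+)$ in case (b). Also $G\ge-ke^{-\kappa t}$ when $y\ge0$ and $t$ is large.

Put $\ell=|v-x_0|$ and let $y_0$ be a large constant. Among states with $y\ge y_0$, call those with $y<\ell t$ \emph{inner}, and those with $\ell t\le y\le\ell t+2K$ \emph{edge} states. All of them have $t\ge(y_0-2K)/\ell$, so statements valid for large $t$ apply to them. In particular, $G\ge e^{-\eps t}$ at edge states. We prove by induction on $t$ that
\begin{equation}\label{pos}
G_t(d)\ge e^{-\kappa't}\quad\text{at inner states.}
\end{equation}
For small $t$ there are no inner states. Suppose (\ref{pos}) holds at all times less than $t$.

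First take an inner state $(s,d)$ with $s\le t$ and $y\ge y_0+\eps s$. Let the capacity fall by the consumption of the trajectory from $(s,d-kh)$ in case (a), and from $(s,d)$ in case (b). By (\ref{between}), $G$ is a supermartingale. Stop at an edge state, or when $y<y_0+K$. Since $y$ changes by at most $K$ per period, $G>0$ when we stop.

In each period $y$ increases by at least $Z$, less $K$ if there is a fault. A fault here is the rejection of a price above $p$ in case (a), and the acceptance of a price below $p$ in case (b). A finite sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative; see \cite{spitzer}. With Cram\'er's theorem, this gives
\[
\pr[Z_1+\dots+Z_i\ge0\text{ for all }i\le s]\ge s^{-1}\pr[Z_1+\dots+Z_s\ge0]=e^{-\iota s+o(s)} .
\]
By Lemmas~\ref{rare} and \ref{super}, it is superexponentially unlikely that more than $\eps s/(2K)$ faults occur before we stop. If the partial sums are nonnegative and there are at most that many faults, we stop at an edge state. Therefore $G_s(d)\ge e^{-(\iota+2\eps)s}$.

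Now take any inner state $(t,d)$. Some $n\le\lceil\eps t/\zeta\rceil$ moves of size $a$ lead to an edge state or to a state of the kind just treated. By (\ref{moves}),
\[
G_t(d)\ge\theta_*^ne^{-(\iota+2\eps)t}-2nke^{-\kappa(t-n)}\ge e^{-\kappa't}.
\]
This proves (\ref{pos}), and hence (b).

For (a), take $M$ and $\cE$ from Lemma~\ref{rare}(c) at $x$. Add to $\cE$ the null set of requests with $P\ge p$, other than the atom, whose size is not in the support of $Y_-$. Suppose the atom is accepted $(M+1)k$ times within $\eta t$ periods free of $\cE$. Then it is accepted $k$ times during a run in which no price below $p$ is accepted. Mark these $k$ requests. Lemma~\ref{chain} gives $G\le2kt\,\theta_*^{-\eta t}e^{-\kappa(1-\eta)t}$ at a state near $x$. For small $\eta$ and large $t$, this contradicts (\ref{pos}).
\end{proof}

\begin{lem}\label{rule}
Each atom is accepted near every $x>\gamma$, and accepting it is rare at every $x\in(0,\gamma)$.
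\end{lem}

\begin{proof}
If $\gamma<v<\mu_+$, then $I_+(v)<I_-(v)$. This includes the case $\mu_-=0$, where $I_-(v)=\infty$. Lemmas~\ref{upper}(a), \ref{barrier}(b) and \ref{edge}(a) give the first claim.

For the second, assume $\mu_->0$. Let $\xi$ be the largest number at most $\gamma$ such that acceptance is rare on $(0,\xi)$. It is rare on $(0,\mu_-]$ by Lemma~\ref{rare}(b). By (\ref{crude}) and compactness, there is $c>0$ with $\delta\ge-e^{-ct}$ for $h\le d\le\gamma t$ and large $t$. Since $I_-(v)<c$ for $v$ slightly above $\mu_-$, Lemma~\ref{barrier}(a) gives $\xi>\mu_-$. If $\xi<\gamma$, Lemma~\ref{upper}(b) supplies $v\in(\xi,\gamma)$ and $\kappa>I^*>I_-(v)$. Lemma~\ref{barrier}(a) then contradicts the choice of $\xi$.
\end{proof}

We can now pass to the limit. Consider $n$ periods and initial capacity $d_n$, with $d_n/n\to x\ge0$. Let $z^n(\tau)$ and $w^n(\tau)$, $0\le\tau\le1$, be the remaining capacity and the collected revenue after $n\tau$ periods, divided by $n$ and linearly interpolated.

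The policy distinguishes an atom from nearby prices, so the topology must do so too. We view the space $S$ of requests as the topological sum of the discrete set of points of positive $F$-mass and its complement. This is a Polish space. An input $(Q_k,R_k)_{k\le n}$ has the empirical measure $L_n$ on $[0,1]\times S$, which puts mass $1/n$ at each point $(k/n,Q_k,R_k)$. Convergence $L_n\to\nu$ means weak convergence together with $\int R\,dL_n\to\int R\,d\nu$. When $F$ has finite support and the inputs lie in it, this is just convergence of the scaled cumulative counts of each type.

Let $\mathcal M$ be the set of measures $\nu=d\tau\,\nu_\tau$, with probability measures $\nu_\tau\ll F$ and $\int R\,d\nu<\infty$. A \emph{fluid path} for $\nu\in\mathcal M$ is a pair
\begin{equation}\label{path}
z(\tau)=x-\int_{[0,\tau]\times S}Q\chi\,d\nu\ge0,\qquad w(\tau)=\int_{[0,\tau]\times S}R\chi\,d\nu,
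\end{equation}
where $\chi:[0,1]\times S\to[0,1]$ is measurable and, $\nu$-almost everywhere on nonempty requests,
\begin{equation}\label{chi}
\chi=1\ \text{ if }z(\tau)>(1-\tau)\gamma(P),\qquad \chi=0\ \text{ if }z(\tau)<(1-\tau)\gamma(P).
\end{equation}

\begin{thm}\label{fluid}
Assume (A1) and (A2), and let $d_n/n\to x\ge0$. Each $\nu\in\mathcal M$ has exactly one fluid path. For every deterministic sequence of inputs with $L_n\to\nu$, the paths $(z^n,w^n)$ of the optimal policy converge to it uniformly. The same holds along subsequences.
\end{thm}

\begin{proof}
Take two fluid paths. Where $z(\tau)>z'(\tau)$, (\ref{chi}) gives $\chi\ge\chi'$. So $(z-z')^+$ is nonincreasing, and by symmetry $z=z'$. If $p<p'$, then $\gamma(p)\ge\mu_-(p)\ge\mu_+(p')\ge\gamma(p')$, and equality throughout forces $\pr[p<P\le p']=0$. So at each time, (\ref{chi}) leaves $\chi$ undetermined at one price at most, up to a null set. Hence $\dot z$ determines $\dot w$, and uniqueness follows.

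Now let $L_n\to\nu$. Along a subsequence, the accepted part of $L_n$ converges weakly to $\chi\nu$ for some $0\le\chi\le1$. As $R$ is uniformly integrable, the monotone functions $z^n,w^n$ converge uniformly to the functions in (\ref{path}). It remains to check (\ref{chi}). Once $z$ reaches $0$, nothing more is accepted in the limit, which agrees with (\ref{chi}). So fix $\tau<1$ with $v=z(\tau)/(1-\tau)>0$.

For $F$-almost every nonempty request $(a,r)$ that is not an atom, $p=r/a$ is not an atom of $P$, and size $a$ has positive mass in $(r-\eps,r)$ and in $(r,r+\eps)$ for every $\eps>0$. If $v>\gamma(p)$, the fluid solution at $v$ serves all prices above some $p'<p$. Hence $\pr[Q=a,R>r']<\pi_a(v)$ for some $r'<r$. By Lemma~\ref{exchange}(b), all requests in an open neighborhood of $(\tau,a,r)$ are accepted for large $n$. So $(1-\chi)\nu$ vanishes on that neighborhood. If $v<\gamma(p)$, the other half of Lemma~\ref{exchange}(b) gives in the same way a neighborhood on which $\chi\nu$ vanishes. Countably many such neighborhoods suffice, so (\ref{chi}) holds off the atoms.

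For an atom with $v>\gamma$, Lemma~\ref{rule} gives $\chi=1$ in the same way. If $v<\gamma$, take $M$ and $\cE$ from the definition of rarity at $v$. On a short enough interval $J=[\tau,\tau+\sigma]$, cut the trajectory at the requests in $\cE$. Each piece accepts the atom at most $M$ times. The boundary of $\cE$ in $S$ is $F$-null, so in the limit
\[
\int_{J\times\{\text{atom}\}}\chi\,d\nu\le(M+1)\,\nu(J\times\cE).
\]
Almost every $\tau$ is a Lebesgue point of the $L^1(F)$-valued densities of $\nu$ and $\chi\nu$. At such a point, dividing by $\sigma\to0$ bounds the acceptance rate of the atom by $(M+1)\nu_\tau(\cE)$. Since $\nu_\tau\ll F$, this tends to $0$ with $F(\cE)$. So (\ref{chi}) holds.

Uniqueness now gives convergence of the whole sequence. For existence, note that every $\nu\in\mathcal M$ is a limit of inputs. Indeed, draw the $k$th request independently from $n\int_{(k-1)/n}^{k/n}\nu_\tau\,d\tau$ and use the law of large numbers.
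\end{proof}

\noindent\textbf{Remark.} For i.i.d.\ input with law $F$, we have $\nu_\tau=F$ almost surely and $w(1)=u(x)$. Since $u(x)=\inf_{\lambda\ge0}\{\lambda x+g(\lambda)\}$ with $g(\lambda)=\ex[Q(P-\lambda)^+]$, the function $U(t,d)=tu(d/t)$ solves $U_t=g(U_d)$ wherever it is differentiable. This recovers the theorem of \cite{lu}, with time reversed.

Theorem~\ref{fluid} also gives the inventory path. If $\mu_-<x<\mu_+$ for an atom, it falls at rate $\mu_-$ when $x<\gamma$, and at rate $\mu_+$ when $x>\gamma$, until it meets the line $(1-\tau)\gamma$. It then follows that line. The theorem applies as well when the policy computed for $F$ faces any stationary ergodic input whose marginal is absolutely continuous with respect to $F$ and has finite mean.

\medskip
\noindent\textbf{Remark.} The rule (\ref{chi}) can fail without (A2). Let the only positive price be $1$, with sizes $2$ and $3$ and $0<\theta_2<\theta_3$. Then $\gamma=0$. If $d$ is a positive multiple of $3$, then
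\[
d-V_t(d)\le d\,\pr[\mathrm{Bin}(t,\theta_3)<d/3],\qquad d-2-V_t(d-2)\ge(1-\theta_2)^t .
\]
For small $d/t$ and large $t$, it follows that $\Delta^2_t(d)>2$. The optimal policy then rejects size $2$, and $d$ remains a multiple of $3$.

\section{Large Deviation Approximations}\label{sec:ld}

We return to i.i.d.\ input. Let $H(\nu)=\int_0^1H(\nu_\tau\,|\,F)\,d\tau$ for $\nu=d\tau\,\nu_\tau$, where $H(\cdot\,|\,F)$ is relative entropy. Put $H(\nu)=\infty$ if the time marginal of $\nu$ is not Lebesgue measure. The process form of Sanov's theorem \cite{dzajic} states that, for i.i.d.\ variables in a Polish space, $L_n$ satisfies the large deviation principle in the weak topology, with speed $n$ and good rate function $H$. Here ``good'' means that the level sets are compact.

The same is true in our stronger topology. Given $C$, (A1) and Chernoff's bound provide numbers $M_i$ with $\pr[\int(R-M_i)^+dL_n>1/i]\le e^{-(C+i)n}$ for all $i,n\ge1$. Together with weak exponential tightness, this gives exponential tightness in the stronger topology. The principle then transfers by \cite[Corollary 4.2.6]{dz}. Measures with $H(\nu)<\infty$ belong to $\mathcal M$. Define
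\begin{equation}\label{rate}
\mathcal I(z,w)=\inf\{H(\nu):\ (z,w)\text{ is a fluid path for }\nu\in\mathcal M\}.
\end{equation}
The following lemma is a form of the extended contraction principle; compare \cite{garcia}. We state it so that it also covers Section~\ref{sec:multi}.

\begin{lem}\label{transfer}
Suppose that:

(i) whenever inputs converge to $\nu\in\mathcal M$ along a subsequence, $(z^n,w^n)$ converges along a further subsequence to a fluid path for $\nu$;

(ii) every fluid path for a $\nu$ with $H(\nu)<\infty$ is a uniform limit of paths, each the only fluid path for some $\nu^j$, with $H(\nu^j)\to H(\nu)$.

Then $(z^n,w^n)$ satisfies the large deviation principle in the uniform norm, with good rate function $\mathcal I$.
\end{lem}

\begin{proof}
Let $\Gamma$ be closed. Let $\mathcal C_N$ be the closure of the set of empirical measures of inputs, of length at least $N$, whose paths lie in $\Gamma$. Then $\limsup n^{-1}\log\pr[(z^n,w^n)\in\Gamma]\le-\inf_{\mathcal C_N}H$. Since $H$ is good, these infima increase to the infimum over $\bigcap_N\mathcal C_N$. By (i), each $\nu$ of finite entropy in this intersection has a fluid path in $\Gamma$. This is the upper bound.

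Let $\Gamma$ be open and contain the only fluid path for $\nu$. By (i), there is a neighborhood of $\nu$ such that, for large $n$, all inputs in it have paths in $\Gamma$. So $\liminf n^{-1}\log\pr[(z^n,w^n)\in\Gamma]\ge-H(\nu)$. With (ii), this is the lower bound.

Finally, take a sequence of paths with $\mathcal I\le C$. By (ii) and the preceding paragraph, the $j$th is within $1/j$ of the path of an input of length at least $j$, whose empirical measure is within $1/j$ of some $\nu^j$ with $H(\nu^j)\le C+1/j$. A subsequence of $\nu^j$ converges to a $\nu$ with $H(\nu)\le C$. By (i), a subsequence of the paths converges to a fluid path for $\nu$. So $\{\mathcal I\le C\}$ is compact.
\end{proof}

\begin{thm}\label{ldp}
Assume (A1) and (A2), and let $d_n/n\to x\ge0$. The function $\mathcal I$ defined by (\ref{path}), (\ref{chi}) and (\ref{rate}) is a good rate function on $C([0,1];\mathbb R^2)$. Under the optimal policy, for every Borel set $\Gamma$,
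\begin{align*}
-\inf_{\Gamma^\circ}\mathcal I&\le\liminf_{n\to\infty}\frac1n\log\pr[(z^n,w^n)\in\Gamma]\\
&\le\limsup_{n\to\infty}\frac1n\log\pr[(z^n,w^n)\in\Gamma]\le-\inf_{\overline\Gamma}\mathcal I .
\end{align*}
The scaled total revenue $w^n(1)$ satisfies the large deviation principle with good rate function $J(v)=\inf\{\mathcal I(z,w):w(1)=v\}$, which vanishes only at $u(x)$.
\end{thm}

\begin{proof}
Theorem~\ref{fluid} gives both hypotheses of Lemma~\ref{transfer}. The principle for $w^n(1)$ follows by contraction. Its lower bound and Lemma~\ref{exchange}(a) show that $J(v)>0$ for $v\ne u(x)$.
\end{proof}

\section{Multi-dimensional Stochastic Knapsack Problems}\label{sec:multi}

Now let there be $m$ resources. Capacities are vectors and $Q\in\{0,\dots,K\}^m$. Equations (\ref{dp}) and (\ref{u}) are read coordinatewise. We keep (A1) and replace (A2) by:
\begin{itemize}
\item[(A3)] For each $a\ne0$ with $\theta_a>0$, the law of $R$ given $Q=a$ has no atoms and has unbounded support.
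\end{itemize}
Each $\phi_a$ is then strictly concave on $[0,\theta_a]$, so $\pi(x)$ is unique. It is continuous on the closed orthant, by compactness and because $(1-\eps)\pi(x)$ is feasible at all points of the orthant close to $x$. If $\theta_a>0$, then $\phi_a'(0+)=\infty$. So $\pi_a(x)>0$ whenever $x_i>0$ for every resource $i$ used by $a$.

Define the \emph{rank} of a nonempty request $(a,r)$ as $\pr[Q=a,R>r]$. Under $F$, the rank of size $a$ has Lebesgue measure on $[0,\theta_a]$ as its law, and it determines $R$ almost surely. Fluid paths are now defined by (\ref{path}) with
\begin{equation}\label{chim}
\chi=1\big\{\text{rank}<\pi_Q\big(z(\tau)/(1-\tau)\big)\big\}.
\end{equation}

\begin{thm}\label{multi}
Assume (A1) and (A3), and let $d_n/n\to x\in\mathbb R^m_+$. Then the conclusions of Theorem~\ref{ldp} hold on $C([0,1];\mathbb R^{m+1})$, with (\ref{chim}) in place of (\ref{chi}).
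\end{thm}

\begin{proof}
We check the hypotheses of Lemma~\ref{transfer}. By Lemma~\ref{exchange}(b), a request of size $a$ and rank below $\pi_a(v)$ has a neighborhood that is accepted near $v$. One of rank above $\pi_a(v)$ has a neighborhood that is rejected near $v$. Equality is a null event. So (i) follows as in the proof of Theorem~\ref{fluid}.

The monotonicity that gave uniqueness there is lost, so (ii) needs an argument. Take $\nu$ with $H(\nu)<\infty$ and a fluid path $(z,w)$ for it. Write $\pi_a[\tau]=\pi_a(z(\tau)/(1-\tau))$. Call the triple $(\nu,z,w)$ \emph{safe after $\sigma$} if there is $\kappa>0$ with two properties: all requests after time $1-\kappa$ are empty, and for almost every $\tau>\sigma$, size $a$ is accepted at a positive rate only if $\pi_a[\tau]\ge\kappa$.

A safe part can be shifted. Take a small vector $b\ge0$ and a small $\eps>0$, and let $\tilde\pi_a[\tau]$ be the thresholds along $z+b$. For $\tau>\sigma$, change $\nu_\tau$ in two ways. Map the accepted ranks $[0,\pi_a[\tau]]$ linearly onto $[0,\tilde\pi_a[\tau]-\eps]$, if they carry mass. Turn the rejected requests of rank at most $\tilde\pi_a[\tau]+\eps$ into empty requests. The acceptance rates are unchanged, so $z+b$ obeys (\ref{chim}) after $\sigma$ and is safe there.

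As $b,\eps\to0$, we have $\tilde\pi_a\to\pi_a$ uniformly on $[\sigma,1-\kappa]$. By safety, the stretch factors tend to $1$ uniformly. Stretching a density $f$ by a factor $c$ changes $\int f\log f$ by $-\log c\int f$. The effect of removing rejected requests vanishes by dominated convergence and $\theta_0>0$. So the entropy converges. The densities converge in $L^1$, and bounded entropy with (A1) makes $R$ uniformly integrable. So the revenue paths converge uniformly.

Let $0=\sigma_0<\sigma_1<\dots<\sigma_{k+1}=1$, where $\sigma_1,\dots,\sigma_k$ are the times in $(0,1)$ at which a coordinate of $z$ first reaches $0$. For $i=k,k-1,\dots,0$ in turn, make all requests in $[\sigma_{i+1}-\eta_i,\sigma_{i+1}]$ empty. If $i<k$, also shift the part after $\sigma_{i+1}$, which is already safe, by the capacity saved. On $[\sigma_i,\sigma_{i+1}-\eta_i]$ the path is still the original one. The sizes accepted there use only resources that stay positive on this compact interval, so their thresholds are bounded below. The new triple is therefore safe after $\sigma_i$. Choosing each $\eta_i$ and each $\eps$ small in turn, we change the path and the entropy as little as we like.

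Finally, shift once more with $\sigma=0$ and $b=0$. The resulting measure puts no mass at ranks within $\eps$ of the thresholds along its path, and has only empty requests near time $1$. Any other fluid path for it has the same derivative as long as its thresholds are within $\eps$ of these. By continuity of $\pi$, the two paths coincide. This proves (ii).
\end{proof}

For the inventory alone, the rate function has a closed form. Put $\pi_0=1-\sum_{a\ne0}\pi_a$. For given acceptance rates, the log-sum inequality shows that the best density is constant on the accepted requests of each size, and constant on all remaining requests. Hence, under (A1) and (A3), the rate of a nonnegative absolutely continuous path $z$ with $z(0)=x$ is
\[
\inf\int_0^1\sum_a\beta_a(\tau)\log\frac{\beta_a(\tau)}{\pi_a(z(\tau)/(1-\tau))}\,d\tau .
\]
The sum includes $a=0$, and the infimum is over measurable probability vectors $\beta(\tau)$ with $\sum_aa\beta_a=-\dot z$. All other paths have infinite rate.

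Two cases remain open: atoms that carry several sizes, and several resources with atomic or bounded rewards.

\end{document}
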